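# A Short Proof of Global Linear Convergence for a Mixture of Linear Generalists and Specialists

Claude

*Autonomous unpublished manuscript*

## Abstract

CoMiGS (Fan, Messmer, Doikov and Jaggi) trains a Mixture-of-Experts model by alternating minimization. Its main theoretical guarantee is a global linear rate for linear experts. The original argument establishes joint strong convexity from the Hessian and then analyzes alternating minimization on smooth, strongly convex functions. We give a direct proof that needs neither stage: replace each loss by its tangent, complete one square, and compare the update with one trial point. The proof gives an explicit rate, independent of the starting point and of the number of experts. It requires less weight decay than the original, and its threshold cannot be lowered.

## 1 Introduction

In a Mixture-of-Experts (MoE) model, a router weights the outputs of several experts. Training is non-convex even for linear experts, because the prediction multiplies routing weights by expert outputs. Fan et al. (2024) handle this by giving each sample its own assignment vector, tied to the router by a Kullback–Leibler (KL) penalty. Their Theorem 3.2, made precise in their Appendices F.3 and F.4, states that alternating minimization of this objective converges linearly from every starting point, given enough weight decay.

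This is the theorem we reprove. Their other convergence result, Theorem 3.1, assumes that the two updates are Lipschitz with constants whose product is below one. Its proof composes these two bounds and leaves nothing to simplify.

The original proof of Theorem 3.2 has two stages. Proposition 1 of Fan et al. splits the objective into pieces and bounds their Hessians to obtain joint strong convexity. Their Theorem F.2 then gives a rate for strongly convex functions with a Lipschitz gradient. Two points on this route need repair. The objective contains an entropy term, whose gradient is not Lipschitz on the simplex. Also, the mixed terms of the Hessian lack a factor of 2, and restoring it makes that calculation require four times the stated weight decay.

We avoid both stages with one observation. Once the losses are replaced by their tangents, parameters and assignments interact only through a bilinear term. Keeping the *old* assignments after the parameters move then costs at most a quadratic amount, and weight decay pays for it.

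This note contributes the following:

- A short, self-contained proof of the theorem, with an explicit rate and under weaker hypotheses (Theorem 1, proved in Appendices A.1–A.3).
- A one-display proof of the general alternating minimization bound of Fan et al., with a better rate (Theorem 2). Theorem 1 does not use it.
- Examples showing that the weight decay threshold is sharp and that smoothness of the loss cannot be dropped (Section 4).

## 2 Related Work

**Alternating Minimization.** Beck and Tetruashvili (2013) proved a linear rate for two blocks in the unconstrained, smooth, strongly convex case. Both (2019) and Tupitsa et al. (2019) allow separable non-smooth terms, which offers another way to accommodate the entropy. Applying their results here would still begin with a proof of joint convexity.

Two ingredients of our proof are borrowed. Comparing an update with a point on the segment towards the optimum is the technique of Nesterov (2013), also used by Both and by Fan et al. The idea that freezing a strongly convex block causes only a quadratic error underlies the variational surrogates of Mairal (2013), whose linear rates assume a strongly convex objective. We apply that idea to a tangent model of the objective. There the error does not involve the curvature of the loss, so weight decay absorbs it directly.

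**Latent Assignments and Mixtures of Experts.** Alternating between assignments and parameters goes back to EM, developed for MoE models by Jordan and Jacobs (1994). The balance between entropy and quadratic regularization comes from the soft clustering model of Nesterov (2020), on which Fan et al. build. Fruytier et al. (2024) obtain local linear rates for EM through mirror descent. Candocia et al. (2026) prove a global polynomial bound for population gradient EM with well-separated Gaussian clusters. These two works study likelihood objectives, which differ from the one below.

## 3 Method

The objective and the algorithm are those of Fan et al. Only the analysis changes.

### 3.1 Notions and Problem Setup

Training and validation use the same samples $x_1,\dots,x_n\in\mathbb R^d$, with losses $\ell_i:\mathbb R\to\mathbb R$. Let $R:=\max_i\|x_i\|>0$. Unmarked norms are Euclidean or Frobenius.

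One generalist and $N$ specialists form the columns of $\Theta\in Q$, and the router is $\Phi\in\Omega$. The sets $Q,\Omega\subseteq\mathbb R^{d\times(N+1)}$ are nonempty, closed and convex. We write $Y=(\Theta,\Phi)$. Sample $i$ has an assignment $\lambda_i$ in the probability simplex $\Delta\subset\mathbb R^{N+1}$, and $\Lambda=(\lambda_1,\dots,\lambda_n)$.

A differentiable function is called *$L$-smooth* on a convex set if it exceeds each of its linearizations by at most $L/2$ times the squared distance. An $L$-Lipschitz gradient implies this.

### 3.2 The Decoupled Formulation

Let $\psi(\lambda)=\sum_j\lambda^{(j)}\ln\lambda^{(j)}$ and $s(y)=\ln\sum_j\exp y^{(j)}$. For $\mu,\alpha>0$, the objective is

$$
F(Y,\Lambda)=\frac1n\sum_{i=1}^n\Big[\ell_i\big(\langle\lambda_i,\Theta^\top x_i\rangle\big)+\mu\big(\psi(\lambda_i)+s(\Phi^\top x_i)-\langle\lambda_i,\Phi^\top x_i\rangle\big)\Big]+\frac\alpha2\|Y\|^2 .\tag{1}
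$$

The expression multiplied by $\mu$ is the KL divergence between $\lambda_i$ and the router's softmax output.

### 3.3 The Algorithm

From any feasible $(Y_0,\Lambda_0)$, iterate

$$
\boxed{\;\Lambda_{k+1}=\operatorname*{arg\,min}_{\Lambda\in\Delta^n}F(Y_k,\Lambda),\qquad Y_{k+1}=\operatorname*{arg\,min}_{Y\in Q\times\Omega}F(Y,\Lambda_{k+1}).\;}\tag{2}
$$

For fixed $\Lambda$, the objective separates in $\Phi$ and $\Theta$. The second step is therefore the router update followed by the expert update.

### 3.4 Convergence Results

**Assumption 1 (Bounded Slope).** Each $\ell_i$ is convex and differentiable, with $|\ell_i'|\le\rho$.

**Assumption 2 (Smoothness in the Experts).** For each $\Lambda$, the data term $\Theta\mapsto\frac1n\sum_i\ell_i(\langle\lambda_i,\Theta^\top x_i\rangle)$ is $L$-smooth on $Q$.

Assumption 1 is the bounded-derivative hypothesis of Fan et al. (they write $\rho\ge\max\ell'$, and their proof uses the two-sided bound). Assumption 2 is weaker than their requirement that all of $\nabla F$ be $L$-Lipschitz, since the data term is $F$ minus a convex function of $\Theta$. It holds with $L=\beta R^2$ whenever each $\ell_i'$ is $\beta$-Lipschitz.

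Under Assumption 1, $F$ is continuous and at least $\frac\alpha2\|Y\|^2-\rho R\|Y\|+\frac1n\sum_i\ell_i(0)$. Hence the minima in (2) are attained, and $F$ has a global minimizer $(Y^\star,\Lambda^\star)$ with value $F^\star$.

**Theorem 1 (Global Convergence for Linear Experts).** *Let Assumptions 1 and 2 hold, and let*

$$
\alpha>\alpha_0:=\frac{R^2(\rho^2+\mu^2)}{2\mu}.
$$

*Then, for every starting point and every $k\ge0$, process (2) satisfies*

$$
\frac{\alpha-\alpha_0}{2}\|Y_k-Y^\star\|^2\;\le\;F(Y_k,\Lambda_k)-F^\star\;\le\;\Big(\frac{L+\alpha_0}{L+\alpha}\Big)^k\big(F(Y_0,\Lambda_0)-F^\star\big).
$$

The proof is in Appendices A.1–A.3. Fan et al. assume $\alpha\ge2R^2\max\{\mu,\rho^2/\mu\}$, which implies $\alpha\ge2\alpha_0$. Theorem 1 thus covers their whole stated range. For the logistic loss in that range, $\rho=1$ and $L=R^2/4\le\alpha/8$, so the factor per iteration is at most $5/9$.

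When the whole objective is smooth, their Theorem F.2 gives the rate $(1-\sigma/L)^{2k}$, where $\sigma$ is the modulus of strong convexity. That bound also has a shorter proof, given in Appendix A.4, which improves it.

**Theorem 2 (Smooth Strongly Convex Objectives).** *Let $f(X,Y)$ be $\sigma$-strongly convex and $L$-smooth on a product of two nonempty closed convex sets, with $0<\sigma\le L$. Let $X_k=\arg\min f(\cdot,Y_k)$ and $Y_{k+1}=\arg\min f(X_k,\cdot)$ for $k\ge0$. Then*

$$
f(X_k,Y_k)-f^\star\le\Big(\frac{L-\sigma}{L+\sigma}\Big)^{2k}\big(f(X_0,Y_0)-f^\star\big).
$$

The optimality of $X_0$ for $Y_0$ is used tacitly in the original proof. It holds for process (2), where $X_k=\Lambda_{k+1}$.

## 4 Examples

These examples test the hypotheses of Theorem 1. They play no part in its proof.

**The Threshold Is Sharp.** Fix $R,\rho,\mu>0$ and $0<\alpha<\alpha_0$. Choose $a\in(0,R)$ with $a^2(\rho^2+\mu^2)>2\mu\alpha$. Take two experts, one sample $x=(a,\sqrt{R^2-a^2})$, and $\ell(p)=-\rho p$. Let $Q$ and $\Omega$ leave the first rows $\theta,\phi\in\mathbb R^2$ free and fix the second rows. Then $\Theta^\top x=a\theta+u$ and $\Phi^\top x=a\phi+w$, with offsets $u,w\in\mathbb R^2$ of our choice.

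Set $w=(K,0)$ and $\lambda=(\frac12,\frac12)$. The optimal parameters for $\lambda$ satisfy

$$
\alpha\theta=\rho a\lambda,\qquad\alpha\phi=\mu a\big(\lambda-\nabla s(a\phi+w)\big).
$$

They do not depend on $u$ and stay bounded as $K\to\infty$, so $\nabla^2s(a\phi+w)\to0$. Choose $u$ such that $\rho(a\theta+u)+\mu(a\phi+w)=0$. Then $\lambda$ is also optimal for $(\theta,\phi)$, and we have a fixed point of (2).

Let $e=(1,-1)/\sqrt2$ and move $(\theta,\phi,\lambda)$ in the direction $(\rho ae/\alpha,\ \mu ae/\alpha,\ e)$. The second derivative of $F$ is

$$
2\mu-a^2(\rho^2+\mu^2)/\alpha+o(1)\qquad(K\to\infty).
$$

It is negative for large $K$, so the fixed point is not a minimizer.

**Smoothness Cannot Be Dropped.** Take two experts, one sample $x=1$, $Q=\mathbb R\times\{0\}$, $\Omega=\{0\}$, $\ell(p)=|p-\frac18|$, $\mu=\rho=1$ and $\alpha=2$. With $\Theta=(\theta,0)$ and $\lambda=(\nu,1-\nu)$,

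$$
F=|\nu\theta-\tfrac18|+\psi(\lambda)+\ln2+\theta^2 .
$$

At $(\theta,\nu)=(\frac14,\frac12)$, each variable is optimal for the other. Yet along the curve $\theta=1/(8\nu)$, the derivative of $F$ at $\nu=\frac12$ is $-\frac14$. Process (2) therefore stalls at a non-optimal point.

## 5 Conclusions

Global linear convergence for linear experts follows from a tangent model, a completed square and a trial point. The same argument identifies how much weight decay is needed in the worst case. As in Fan et al., the guarantee concerns exact block minimization of the decoupled objective (1). It does not cover nonlinear experts or the averaging of local solutions.

## A Alternating Minimization Convergence

### A.1 Notation

A function $g$ is $\sigma$-strongly convex if, for all $t\in[0,1]$,

$$
g((1-t)a+tb)\le(1-t)g(a)+tg(b)-\tfrac\sigma2t(1-t)\|b-a\|^2 .
$$

If $a$ minimizes $g$, letting $t\downarrow0$ gives $g(b)-g(a)\ge\frac\sigma2\|b-a\|^2$.

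We use the standard fact that $\psi$ is $2$-strongly convex on $\Delta$. Indeed, at a point with positive entries, its second derivative in a direction $h$ with zero sum is

$$
\sum_j (h^{(j)})^2/\lambda^{(j)}\;\ge\;\|h\|_1^2\;\ge\;2\|h\|_\infty\|h\|_1\;\ge\;2\|h\|^2 .
$$

The first step is Cauchy–Schwarz, and the second uses the zero sum. Continuity extends strong convexity to the boundary.

### A.2 The Tangent Model

Fix a feasible $Y=(\Theta,\Phi)$ and let $\Lambda$ minimize $F(Y,\cdot)$. Let $G$ be the objective (1) with each $\ell_i$ replaced by its tangent at the current prediction $p_i=\langle\lambda_i,\Theta^\top x_i\rangle$. By convexity, $G\le F$ everywhere, with equality at $(Y,\Lambda)$. Explicitly,

$$
G(Y',\Lambda')=r(Y')+\frac1n\sum_i\big[\mu\psi(\lambda_i')+\langle\lambda_i',A_iY'\rangle\big],\qquad A_iY':=\big(\ell_i'(p_i)\,\Theta'-\mu\Phi'\big)^\top x_i .
$$

Here $r$ collects the weight decay, the convex terms $\frac\mu n s(\Phi'^\top x_i)$ and a constant, so it is $\alpha$-strongly convex. Each $A_i$ is linear, and Cauchy–Schwarz gives $\|A_iV\|^2\le R^2(\rho^2+\mu^2)\|V\|^2=2\mu\alpha_0\|V\|^2$.

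The function $G(Y,\cdot)$ is $(2\mu/n)$-strongly convex and differs from $F(Y,\cdot)$ by $o(\|\cdot-\Lambda\|)$. So $\Lambda$ minimizes it too: otherwise both functions would decrease along a segment starting at $\Lambda$.

Now take any feasible $(Y',\Lambda')$, and put $V=Y'-Y$ and $h_i=\lambda_i'-\lambda_i$. Completing the square,

$$
\begin{aligned}
G(Y',\Lambda')-G(Y',\Lambda)&=G(Y,\Lambda')-G(Y,\Lambda)+\frac1n\sum_i\langle h_i,A_iV\rangle\\
&\ge\frac1n\sum_i\big[\mu\|h_i\|^2+\langle h_i,A_iV\rangle\big]\;\ge\;-\frac1n\sum_i\frac{\|A_iV\|^2}{4\mu}\;\ge\;-\frac{\alpha_0}2\|V\|^2 .
\end{aligned}\tag{3}
$$

### A.3 Convergence for the Functional Residual

With $\Lambda$ fixed, passing from $F$ to $G$ just linearizes the data term at $\Theta$. Hence, for $t\in[0,1]$,

$$
\begin{aligned}
F(Y+tV,\Lambda)&\le G(Y+tV,\Lambda)+\tfrac L2t^2\|V\|^2\\
&\le(1-t)F(Y,\Lambda)+t\,G(Y',\Lambda)+\tfrac t2\big[(L+\alpha)t-\alpha\big]\|V\|^2\\
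&\le(1-t)F(Y,\Lambda)+t\,F(Y',\Lambda')+\tfrac t2\big[(L+\alpha)t-(\alpha-\alpha_0)\big]\|V\|^2 .
\end{aligned}\tag{4}
$$

The first line is Assumption 2. The second is the $\alpha$-strong convexity of $G(\cdot,\Lambda)$. The third uses (3) and $G\le F$.

Apply (4) with $(Y,\Lambda)=(Y_k,\Lambda_{k+1})$, $(Y',\Lambda')=(Y^\star,\Lambda^\star)$ and $t=\frac{\alpha-\alpha_0}{L+\alpha}$. The last bracket vanishes, and $Y_{k+1}$ does at least as well as the feasible point $Y_k+tV$. Therefore

$$
F(Y_{k+1},\Lambda_{k+1})-F^\star\le(1-t)\big(F(Y_k,\Lambda_{k+1})-F^\star\big)\le\frac{L+\alpha_0}{L+\alpha}\big(F(Y_k,\Lambda_k)-F^\star\big),
$$

which is the claimed rate.

For the distance bound, apply (4) with $(Y,\Lambda)=(Y^\star,\Lambda^\star)$ and $(Y',\Lambda')=(Y_k,\Lambda_k)$. The left side is at least $F^\star$. Subtract $F^\star$, divide by $t$ and let $t\downarrow0$. This proves Theorem 1. ∎

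**Remark 1 (Assignments).** The assignments also converge linearly. The function $F(Y^\star,\cdot)$ is $(2\mu/n)$-strongly convex, and $F(\cdot,\Lambda)$ is Lipschitz on bounded sets, uniformly in $\Lambda$. Hence

$$
\tfrac\mu n\|\Lambda_k-\Lambda^\star\|^2\le F(Y^\star,\Lambda_k)-F^\star\le F(Y_k,\Lambda_k)-F^\star+O(\|Y_k-Y^\star\|).
$$

**Remark 2 (Local Smoothness).** Assumption 2 was used only on the segments joining $\Theta_k$ to $\Theta^\star$. These lie in a bounded set, because $F$ is coercive and (2) never increases it. Locally Lipschitz derivatives $\ell_i'$ therefore suffice, with $L$ depending on the starting point.

### A.4 Smooth Strongly Convex Objectives

Let $X$ be optimal for $Y$, write the minimizer of $f$ as $(X+U,Y+V)$, and put $D^2=\|U\|^2+\|V\|^2$. Let $t=\frac{\sigma}{L+\sigma}\le\frac12$, so that $Lt^2=\sigma t(1-t)$.

The points $(X+2tU,Y)$ and $(X,Y+2tV)$ are feasible, and each lies at distance $tD$ from their midpoint $(X+tU,Y+tV)$. Apply smoothness at the midpoint, where the two linear terms cancel, and then strong convexity:

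$$
f(X+2tU,Y)+f(X,Y+2tV)\;\le\;2f(X+tU,Y+tV)+Lt^2D^2\;\le\;2(1-t)f(X,Y)+2tf^\star .
$$

The first term on the left is at least $f(X,Y)$. So minimizing over $Y$ multiplies the residual $f-f^\star$ by at most $1-2t=\frac{L-\sigma}{L+\sigma}$. By symmetry, so does the following minimization over $X$. This proves Theorem 2. ∎
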